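\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\LL}{\boldsymbol{\mathcal L}}
\newcommand{\WW}{\boldsymbol W}
\newcommand{\DD}{\boldsymbol D}
\newcommand{\TT}{\boldsymbol T}
\newcommand{\CC}{\boldsymbol C}
\newcommand{\QQ}{\boldsymbol Q}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\E}{\mathbf E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}

\title{The Two Ends of a Random Step:\\
Conductance, Norms, and Cheeger Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalized Cheeger inequality
$\phi^2/2\le\lambda_2\le2\phi$ of Ghosh, Lerman, Teng and Yan, which relates
the \emph{spectrum} of a dynamic process on a network to the
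\emph{conductance} of its best community. We observe a vertex function at the
two ends of one random step. Conductance forces the larger value to have a
large norm and the smaller value to have a small norm, while the eigenvalue
bounds the distance between them. The hard direction is then the triangle
inequality. The usual factorization of a difference of squares, and the
estimates that follow it, are not needed. The same lines give the stronger
bound $\lambda_2\ge1-\sqrt{1-\phi^2}$, and they extend to the guarantee for
spectral partitioning and to the $p$-Laplacian.
\end{abstract}

\section{Introduction}

A process that spreads over a network is slowed down by the network's
communities. Random walkers linger inside a well-separated group, and opinions
settle within it long before they settle globally. \emph{Cheeger's inequality}
supplies a converse: when the process is slow, such a group exists, and an
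eigenvector reveals it. Spectral partitioning rests on this fact.

\citet{GLTY} formulated the inequality for a family of processes with biased
transitions and vertex delays. Their main theorem (their Theorem~1) states that
the second eigenvalue $\lambda_2$ of a properly scaled \emph{generalized
Laplacian} and the \emph{generalized conductance} $\phi$ satisfy
$\phi^2/2\le\lambda_2\le2\phi$. The upper bound comes from a test vector. The
lower bound is traditionally reached through a detour: one bounds the auxiliary
sum $\sum w_{ij}|x_i^2-x_j^2|$ from below by cuts, and from above by factoring
its terms and estimating the two factors.

In this paper we avoid the detour. Let $X$ and $Y$ be the values of the
positive part of an eigenvector before and after one random step, scaled so
that $\E X^2=1$. The lower bound is the chain
\[
\sqrt{2\lambda_2}\;\ge\;\|X-Y\|
\;\ge\;\|\max(X,Y)\|-\|\min(X,Y)\|
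\;\ge\;\sqrt{1+\phi}-\sqrt{1-\phi}\;\ge\;\phi .
\]
Our contributions are as follows.

\medskip\noindent
\textbf{A shorter proof:} We prove the full theorem, with the same constants
and hypotheses, by justifying this chain. The only outside facts we use are the
spectral theorem, the triangle inequality, and the formula for an expectation
in terms of tail probabilities (Section~\ref{sec:cheeger}).

\medskip\noindent
\textbf{Spectral partitioning:} The same lemma shows that sweeping any vector
orthogonal to the trivial eigenvector yields a cut with the Cheeger guarantee
(Section~\ref{sec:sweep}).

\medskip\noindent
\textbf{Other norms:} Changing the exponent in the proof gives the Cheeger
inequality for the $p$-Laplacian. The classical route needs a further lemma for
this (Section~\ref{sec:special}).

\medskip
The inequality for $\lambda_2$ and its stronger form are known, and what we
offer is the argument. Section~\ref{sec:compare} lists the classical steps that
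it removes and those that it keeps.

\section{Background and Related Work}
\label{sec:background}

We first recall the existing proofs and the ideas that we borrow from them.

\subsection{Sweeping and Random Thresholds}

The inequality of \citet{Cheeger} for manifolds was carried over to graphs by
\citet{Dodziuk}, \citet{AlonMilman} and \citet{Alon}, and to Markov chains by
\citet{LawlerSokal} and \citet{SinclairJerrum}. \citet{Mihail} treated vectors
other than eigenvectors. For the stronger form $1-\sqrt{1-\phi^2}$, see
\citet{Mohar} and \citet{Chung}. Versions with general vertex weights appear in
\citet{FriedmanTillich} and \citet{Hua}. The proof of Ghosh et al.\ follows
Chung's.

The simplest proofs we know are the one of Sinclair and Jerrum, which works
with the positive part of an eigenvector, and the random threshold argument of
\citet{Trevisan}. The latter is the one taught by \citet{Spielman}, and a
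version appears in the recent book of \citet{BSS}. Both proofs apply the
Cauchy--Schwarz inequality to a factored difference of squares. We take the
passage to the positive part from the first of them.

\subsection{Growing and Shrinking Sets}

The quantities $\vol(S)\pm\cut(S,\bar S)$, placed under square roots, are
familiar from the work of \citet{LovaszSimonovits} and from the evolving sets
of \citet{MorrisPeres}. \citet{Montenegro} derived eigenvalue bounds from
evolving sets. With the square root as the concave function, his edge-expansion
estimate reads $\lambda_2\ge2-\sqrt{1+\phi}-\sqrt{1-\phi}$, which is asymptotic
to $\phi^2/4$ for small $\phi$. Comparing a function with its maximum over
neighbors is also standard in the study of vertex expansion \citep{BHT}. These
are the closest precedents we know for Lemma~\ref{lem:ends} below. We have not
seen its proof elsewhere, although so short an argument may have been noticed
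before.

\section{Generalized Laplacian Framework}
\label{sec:framework}

We use the framework of \citet{GLTY}. The network $G$ has vertex set
$V=\{1,\dots,n\}$ with $n\ge2$. A process on it is specified by a symmetric
\emph{interaction matrix} $\WW=(w_{ij})$ with nonnegative entries and degrees
$d_i=\sum_jw_{ij}>0$, together with \emph{delay factors} $\tau_i$. It is
\emph{properly scaled} if every $\tau_i\ge1$, which we assume throughout. Let
$\DD$ and $\TT$ be the diagonal matrices of degrees and delays, and put
$\CC=\DD\TT$. The \emph{generalized Laplacian} is
\[
\LL=\CC^{-1/2}(\DD-\WW)\,\CC^{-1/2}.
\]
The random walk and consensus versions of this operator are similar to it, so
they have the same eigenvalues.

\subsection{Generalized Conductance}

For $S\subseteq V$ with complement $\bar S$, let
$\vol(S)=\sum_{i\in S}d_i\tau_i$ and
$\cut(S,\bar S)=\sum_{i\in S,\,j\in\bar S}w_{ij}$. The \emph{generalized
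conductances} of a nonempty proper subset and of the network are
\[
h_{\LL}(S)=\frac{\cut(S,\bar S)}{\min(\vol(S),\vol(\bar S))},
\qquad
\phi=\phi_{\LL}(G)=\min_{\emptyset\ne S\subsetneq V}h_{\LL}(S).
\]
Multiplying $\WW$ by a positive constant changes neither $\LL$ nor $h_{\LL}$,
so we take $\vol(V)=1$.

\subsection{One Random Step}

The matrix $\QQ=\WW+\CC-\DD$ is symmetric, and its entries are nonnegative
because $\tau_i\ge1$. Its $i$th row sums to $d_i\tau_i$. It is therefore the
distribution of a random pair of vertices $(I,J)$, namely one step of the
stationary walk with delays. Both $I$ and $J$ lie in $S$ with probability
$\vol(S)$, and
\begin{equation}\label{eq:cut}
\Pr[I\in S,\,J\notin S]=\Pr[I\notin S,\,J\in S]=\cut(S,\bar S).
\end{equation}
In particular $h_{\LL}(S)\le1$. Write $\|Z\|=(\E Z^2)^{1/2}$ for a random
variable $Z$. For every $x\in\mathbb R^n$,
\begin{equation}\label{eq:forms}
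\|x_I\|^2=x^T\CC x,
\qquad
\|x_I-x_J\|^2=2\,x^T(\CC-\QQ)\,x .
\end{equation}
Since $\CC-\QQ=\DD-\WW$, the substitution $u=\CC^{1/2}g$ gives
\begin{equation}\label{eq:dictionary}
\frac{u^T\LL u}{u^Tu}=\frac{\|g_I-g_J\|^2}{2\|g_I\|^2},
\qquad
u\perp\CC^{1/2}\one\iff\E g_I=0,
\qquad
\LL u=\lambda u\iff\QQ g=(1-\lambda)\CC g .
\end{equation}

\section{Generalized Community Quality}

\subsection{Generalized Cheeger Inequality}
\label{sec:cheeger}

\begin{theorem}[Generalized Cheeger Inequality]\label{th:main}
Let $\lambda_1\le\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of a
properly scaled generalized Laplacian $\LL$, and let $\phi=\phi_{\LL}(G)$. Then
$\lambda_1=0$ and
\[
\frac{\phi^2}{2}\;\le\;1-\sqrt{1-\phi^2}\;\le\;\lambda_2\;\le\;2\phi .
\]
\end{theorem}

The first inequality holds because $\sqrt{1-s}\le1-s/2$ on $[0,1]$. The second
rests on the following comparison between the two ends of a step.

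\begin{lemma}\label{lem:ends}
Let $x\in\mathbb R^n$ be nonnegative and let $0\le h\le1$. Suppose that
$\cut(S,\bar S)\ge h\vol(S)$ for every level set $S=\{i:x_i>t\}$ with $t\ge0$.
Then
\[
\|x_I-x_J\|\;\ge\;\bigl(\sqrt{1+h}-\sqrt{1-h}\,\bigr)\,\|x_I\| .
\]
\end{lemma}

\begin{proof}
Let $M=\max(x_I,x_J)$ and $m=\min(x_I,x_J)$. Then $M>t$ when at least one end
of the step lies in $S=\{i:x_i>t\}$, and $m>t$ when both do. By \eqref{eq:cut},
\begin{align*}
\Pr[M>t]&=\vol(S)+\cut(S,\bar S)\;\ge\;(1+h)\Pr[x_I>t],\\
\Pr[m>t]&=\vol(S)-\cut(S,\bar S)\;\le\;(1-h)\Pr[x_I>t].
\end{align*}
As $\|Z\|^2=\int_0^\infty\Pr[Z>\sqrt s\,]\,ds$ for $Z\ge0$, we get
$\|M\|\ge\sqrt{1+h}\,\|x_I\|$ and $\|m\|\le\sqrt{1-h}\,\|x_I\|$. Finally,
$\|x_I-x_J\|=\|M-m\|\ge\|M\|-\|m\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:dictionary}, $\LL$ is positive semi-definite and annihilates
$\CC^{1/2}\one$. Hence $\lambda_1=0$, and $\lambda_2$ is the minimum of the
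quotient in \eqref{eq:dictionary} over $g\ne0$ with $\E g_I=0$.

\emph{Lower bound.} Take $g\ne0$ with $\QQ g=(1-\lambda_2)\CC g$ and
$\E g_I=0$. It has entries of both signs. Replacing $g$ by $-g$ if necessary,
we may assume $\vol(\{i:g_i>0\})\le1/2$. Then $x=\max(g,0)$ is nonzero and
satisfies the hypothesis of Lemma~\ref{lem:ends} with $h=\phi$. Since $x$,
$x-g$ and $\QQ$ have nonnegative entries,
\[
x^T\QQ x\;\ge\;x^T\QQ g\;=\;(1-\lambda_2)\,x^T\CC g\;=\;(1-\lambda_2)\,x^T\CC x .
\]
By \eqref{eq:forms}, this says $\|x_I-x_J\|^2\le2\lambda_2\|x_I\|^2$. The lemma
now gives
\[
2\lambda_2\;\ge\;\bigl(\sqrt{1+\phi}-\sqrt{1-\phi}\,\bigr)^2
\;=\;2-2\sqrt{1-\phi^2}.
\]

\emph{Upper bound.} Let $S$ attain $\phi$ with $s=\vol(S)\le1/2$, and let
$g=\one_S-s\one$. Then $\E g_I=0$, $\|g_I\|^2=s(1-s)$ and
$\|g_I-g_J\|^2=2\cut(S,\bar S)=2\phi s$. Therefore
$\lambda_2\le\phi/(1-s)\le2\phi$.
\end{proof}

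\subsection{Spectral Partitioning for Generalized Conductance}
\label{sec:sweep}

In practice one sweeps an approximate eigenvector. The guarantee for this
procedure, Theorem~2 of \citet{GLTY}, follows by applying the lemma on each
side of a median, as is customary.

\begin{theorem}[Cheeger Inequality for Sweep Cuts]\label{th:sweep}
Let $u\ne0$ be orthogonal to $\CC^{1/2}\one$, and let $g=\CC^{-1/2}u$. Number
the vertices so that $g_1\ge\dots\ge g_n$, and put $S_k=\{1,\dots,k\}$ and
$h=\min_{1\le k<n}h_{\LL}(S_k)$. Then
\[
\frac{h^2}{2}\;\le\;1-\sqrt{1-h^2}\;\le\;\frac{u^T\LL u}{u^Tu}.
\]
\end{theorem}

\begin{proof}
Let $a$ be a median of $g_I$, and put $x=\max(g-a,0)$ and $y=\max(a-g,0)$. Each
nonempty level set of $x$ or $y$ is some $S_k$ or $\bar S_k$ of volume at most
$1/2$, so Lemma~\ref{lem:ends} applies to both vectors. Write
$\kappa=\sqrt{1+h}-\sqrt{1-h}$. Since $|g_i-g_j|=|x_i-x_j|+|y_i-y_j|$,
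\begin{equation}\label{eq:split}
\|g_I-g_J\|^2\;\ge\;\|x_I-x_J\|^2+\|y_I-y_J\|^2
\;\ge\;\kappa^2\bigl(\|x_I\|^2+\|y_I\|^2\bigr)
\;=\;\kappa^2\|g_I-a\|^2 .
\end{equation}
Because $\E g_I=0$, we have $\|g_I-a\|\ge\|g_I\|$. By \eqref{eq:dictionary},
the Rayleigh quotient of $u$ is at least $\kappa^2/2=1-\sqrt{1-h^2}$.
\end{proof}

If the Rayleigh quotient of $u$ is at most $(1+\epsilon)\lambda_2$, the best
sweep cut therefore has conductance at most
$\sqrt{2(1+\epsilon)\lambda_2}\le2\sqrt{(1+\epsilon)\phi}$.

\subsection{Special Cases and Other Norms}
\label{sec:special}

\paragraph{Normalized Laplacian}
When $\WW$ is the adjacency matrix and every $\tau_i=1$, Theorem~\ref{th:main}
is the classical Cheeger inequality in its strong form.

\paragraph{Scaled graph Laplacian}
When $\tau_i=d_{\max}/d_i$, we have $\LL=(\DD-\WW)/d_{\max}$ and
$\phi=\iota/d_{\max}$, where
$\iota=\min_S\cut(S,\bar S)/\min(|S|,|\bar S|)$. The theorem becomes the bound
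$\lambda_2(\DD-\WW)\ge d_{\max}-\sqrt{d_{\max}^2-\iota^2}$ of \citet{Mohar}.

\paragraph{$p$-Laplacian}
The exponent $2$ played no special part in Lemma~\ref{lem:ends}. For
$1\le p<\infty$, the spectral gap of the $p$-Laplacian is
\[
\lambda^{(p)}=\inf_{g\text{ nonconstant}}\;
\frac{\tfrac12\,\E|g_I-g_J|^p}{\min_a\E|g_I-a|^p}.
\]

\begin{corollary}\label{co:p}
$\displaystyle
\lambda^{(p)}\;\ge\;\tfrac12\bigl((1+\phi)^{1/p}-(1-\phi)^{1/p}\bigr)^p
\;\ge\;2^{p-1}(\phi/p)^p$.
\end{corollary}

\begin{proof}
Use $\E Z^p=\int_0^\infty\Pr[Z>s^{1/p}]\,ds$ and the triangle inequality in
$L^p$ in the proof of Lemma~\ref{lem:ends}. With $h=\phi$, the lemma then holds
for the $L^p$ norm with constant $\kappa=(1+\phi)^{1/p}-(1-\phi)^{1/p}$. Since
$(\alpha+\beta)^p\ge\alpha^p+\beta^p$ for $\alpha,\beta\ge0$, the chain
\eqref{eq:split} holds with $p$th powers of $L^p$ norms. This proves the first
inequality. For the second,
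$\kappa=\frac1p\int_{1-\phi}^{1+\phi}s^{1/p-1}\,ds\ge2\phi/p$, because the
integrand is convex and equals $1$ at the midpoint.
\end{proof}

The bound $2^{p-1}(\phi/p)^p$ is due to \citet{Amghibech}. Its usual proof
requires a separate inequality for $|\alpha^p-\beta^p|$ in place of the
factorization of $\alpha^2-\beta^2$; see Lemma~3.8 of \citet{KellerMugnolo}.

\subsection{Comparison with Earlier Proofs}
\label{sec:compare}

Table~\ref{tab:compare} sets the proof of the lower bound in
Theorem~\ref{th:main} beside the two simplest earlier ones.

\begin{table}[ht]
\centering\small
\caption{Steps in three proofs of the lower bound.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{>{\raggedright\arraybackslash}p{2.6cm}
                >{\raggedright\arraybackslash}p{3.9cm}
                >{\raggedright\arraybackslash}p{4.3cm}
                >{\raggedright\arraybackslash}p{3.2cm}}
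\toprule
Step & Sinclair and Jerrum & Trevisan & This paper\\
\midrule
Prepare the vector & positive part & shift to the median & positive part\\
Use conductance & telescope $\sum w_{ij}|x_i^2-x_j^2|$ into cuts
 & average cut and volume over a threshold of density $\propto|t|$
 & compare tails of $M$ and $m$\\
Treat each edge & factor $x_i^2-x_j^2$
 & bound its cut probability by a product, in cases by sign & not needed\\
Main inequality & Cauchy--Schwarz & Cauchy--Schwarz & triangle inequality\\
Bound the second factor & $\sum w_{ij}(x_i+x_j)^2$
 & $\sum w_{ij}(|x_i|+|x_j|)^2$ & not needed\\
\bottomrule
\end{tabular}
\end{table}

Our proof still has classical ingredients. Integrating the difference of the
two tail identities in Lemma~\ref{lem:ends} gives the co-area formula for
$x^2$, and in $L^2$ the triangle inequality is equivalent to Cauchy--Schwarz.
The saving comes from keeping the two identities separate. Each one then bounds
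a norm, and the distance between $M$ and $m$ is already the quantity that
$\lambda_2$ controls. No product has to be formed and taken apart again. This
is also why the strong form needs no extra estimate and Corollary~\ref{co:p}
needs no extra lemma.

\section{Conclusion}

We derived the generalized Cheeger inequality from one random step of the
underlying process. In a network without a good community, the upper end of the
step exceeds each level noticeably more often than the lower end does, so the
two ends are far apart in norm. Delays and biases enter only through the
distribution of the step, and proper scaling is exactly what makes the added
holding probabilities nonnegative.

The argument uses a symmetric interaction matrix and a single vector. We have
not addressed partitions into more than two communities, and it would be
interesting to see whether a similar comparison shortens the proofs there.

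\end{document}
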